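# A short proof of the characterization of potential support vectors in separable classification problems

Claude

*Autonomous unpublished manuscript*

***Abstract*— Del Favero, Varagnolo, Dinuzzo, Schenato and Pillonetto characterized the elements of a separable training set that can become support vectors when new data arrive. We give a short, self-contained proof of their result, based on one explicit new datum and one use of the Cauchy–Schwarz inequality. Hyperplanes have an offset and, as in their definition, separability is expressed by non-strict inequalities, so that the margin may vanish. If the margin is required to stay positive, the same argument gives an exact criterion in which some inequalities become strict. The two criteria agree for inputs in general position, and a three-point example shows that they can differ otherwise.**

***Index Terms*— support vector machines, potential support vectors, data reduction, convex analysis**

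## I. Introduction

A support vector classifier is determined by a few of its training data, but which ones matter changes as the training set grows. An agent with limited memory or bandwidth therefore needs to recognize the *potential support vectors* (PSVs), namely the data that some future observations would turn into support vectors (SVs).

For separable data this question is answered by Del Favero et al. in [1, Prop. 4]. If any number of new data can make a point an SV, then a single one can. Moreover, this happens exactly when a homogeneous system of linear inequalities has a nonzero solution or, equivalently, when a certain cone is not the whole space. The proof is deferred to the report [2], and the same authors develop the subject further in [3]. More recently, Günther and Steinbach [4] have studied exact data reduction for hard-margin classifiers by means of polyhedral cones and multi-objective optimization.

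The ideas used below have known sources. A pair of oppositely labeled points can force a prescribed hyperplane to be optimal. This device is familiar in machine teaching [5], and it is used in [6] to steer a classifier by adding two points to existing data. Here one member of the pair is the datum under examination, so that only its mirror image has to be added. The equivalence between the linear system and the cone condition is classical [7]. We reprove it by minimizing a sum of exponentials, adapting the variational proof of Gordan's theorem in [8, Sec. 2.2].

The contribution of this note is a proof of all of [1, Prop. 4] by one cycle of four short implications. It needs no Lagrange multipliers, no duality or separation theorem, no existence or uniqueness result for the classifier, and no distinction of cases. Keeping track of one scalar in the proof also settles the variant in which the margin must remain positive. We were unable to consult the proofs in [2], [3], so we cannot offer a line-by-line comparison with them. We claim no priority for the one-point construction or for the positive-margin criterion, either of which may appear there in some form.

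Section II fixes the notation and Section III recalls the notion of PSV. Section IV contains the main proof, Section V treats positive margins, and Section VI concludes.

## II. Notation

- $\mathcal D=\{(x_j,y_j)\}_{j=1,\dots,n}$ is the training set, with $x_j\in\mathbb R^d$. The labels are $y_j=+1$ for $j\le r$ and $y_j=-1$ for $j>r$.
- $\mathcal D+\mathcal D^*$ is the union of two data sets.
- The datum under examination is $x_1$, with $y_1=+1$. Renumbering the data and exchanging the labels reduces every case to this one.
- The difference vectors of [1, eq. (9)] are
$$\Delta_j:=y_j(x_1-x_j),\qquad j=2,\dots,n. \tag{1}$$
- $K:=\{\sum_{j=2}^n\lambda_j\Delta_j:\ \lambda_j\ge0\}$ is their conical hull.
- A *hyperplane* is a pair $(w,b)\in\mathbb R^d\times\mathbb R$ with $\|w\|=1$. The *signed distance* of a datum $(x,y)$ from it is $y(w^Tx+b)$.
- The *margin* of a hyperplane on a data set is the least signed distance of the data from it.

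**Definition 1.** A data set is *separable* if some hyperplane has margin $\ge0$ on it, and *strictly separable* if some hyperplane has margin $>0$.

Separability is thus the non-strict notion of [1, Def. 1]. We have restored the offset $b$, which is omitted in that definition but present in the classifier [1, eq. (6)]. Remark 6 shows that it is needed.

## III. Support vectors and the $k$-step PSV concept

Given a separable data set, a hyperplane is *optimal* if it has the largest margin. A datum is an *SV* if its signed distance from an optimal hyperplane equals that margin.

When both labels occur and the set is strictly separable, these are the SVs of the usual problem
$$\min_{v,c}\|v\|\quad\text{s.t.}\quad y_j(v^Tx_j+c)\ge1\ \text{ for all } j. \tag{2}$$
Indeed, a hyperplane $(w,b)$ of margin $m>0$ gives the feasible pair $(w/m,b/m)$, with objective value $1/m$. Conversely, a feasible pair $(v,c)$, once normalized, has margin at least $1/\|v\|$. When only one label occurs, the margin is unbounded and there are no SVs.

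**Definition 2** (after [1])**.** We write $x_1\in\mathrm{PSV}_k(\mathcal D)$ if there is a set $\mathcal D^*$ of $k$ data such that $\mathcal D+\mathcal D^*$ is separable and has $x_1$ as an SV. We write $x_1\in\mathrm{PSV}^{>}_k(\mathcal D)$ if $\mathcal D+\mathcal D^*$ can also be taken strictly separable. The subscript is dropped when $k=1$.

## IV. Potential support vectors: the separable case

### A. Necessary and sufficient conditions

The following is [1, Prop. 4].

**Proposition 3.** For a separable $\mathcal D$, these conditions are equivalent:

1. $x_1\in\mathrm{PSV}(\mathcal D)$;
2. $x_1\in\mathrm{PSV}_k(\mathcal D)$ for some integer $k$;
3. some $w\neq0$ satisfies $w^T\Delta_j\le0$ for $j=2,\dots,n$;
4. $K\ne\mathbb R^d$.

*Proof.* Translate the data so that $x_1=0$, and hence $\Delta_j=-y_jx_j$. The signed distance of $x_1$ from a hyperplane $(w,m)$ is then $m$. The other data of $\mathcal D$ have signed distance at least $m$ if and only if
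$$w^T\Delta_j\le(y_j-1)\,m,\qquad j=2,\dots,n. \tag{3}$$

*1) ⇒ 2).* Take $k=1$.

*2) ⇒ 4).* An optimal hyperplane of $\mathcal D+\mathcal D^*$ for which $x_1$ is an SV has the form $(w,m)$, where $m\ge0$ is its margin. So (3) holds, and $w^Tp\le0$ for every $p\in K$. Since $w^Tw=1$, we get $w\notin K$.

*4) ⇒ 3).* Suppose that 3) fails. By compactness of the unit sphere, there is $\gamma>0$ with $\max_j w^T\Delta_j\ge\gamma\|w\|$ for all $w$. Given any $p\in\mathbb R^d$, the function
$$F(w):=\sum_{j=2}^n e^{w^T\Delta_j}-p^Tw\ \ge\ e^{\gamma\|w\|}-\|p\|\,\|w\|$$
tends to $+\infty$ with $\|w\|$, so it has a minimizer $\bar w$. The equation $\nabla F(\bar w)=0$ reads $p=\sum_j e^{\bar w^T\Delta_j}\Delta_j$. Hence $p\in K$, and $K=\mathbb R^d$.

*3) ⇒ 1).* Normalize $w$ and take any $m\ge0$ satisfying (3); by 3), there is at least the choice $m=0$. Add to $\mathcal D$ the mirror image of $x_1$ in the hyperplane $(w,m)$, with the opposite label:
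$$(z,-1),\qquad z:=-2mw .$$
Both $x_1$ and $z$ have signed distance $m$ from $(w,m)$. By (3), this hyperplane has margin $m\ge 0$ on the enlarged set, which is therefore separable. For an arbitrary hyperplane $(v,c)$, the signed distances of $x_1$ and $z$ add up to
$$c-(v^Tz+c)=2m\,v^Tw\le2m, \tag{4}$$
so its margin is at most $m$. Thus $(w,m)$ is optimal and $x_1$ is an SV. ∎

### B. Remarks on the definitions

The proof is now complete. The next remarks show how the result depends on the conventions of Sections II and III.

**Remark 4.** At margin zero there may be several optimal hyperplanes. For each of them, the two signed distances added in (4) are at least $m$, hence both equal $m$. Proposition 3 therefore also holds if an SV is required to attain the margin of *every* optimal hyperplane.

**Remark 5.** The choice $m=0$ places the new datum at the location of $x_1$. If the inputs of $\mathcal D$ are distinct, a new location can always be used instead.

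If (3) allows some $m>0$, it allows every smaller one, and all but finitely many of these give a new location. Otherwise $w^Tx_j=0$ for some $j>r$, still with $x_1=0$. In that case add $(-tx_j,-1)$, with $t>0$ chosen to give a new location. The hyperplane $(w,0)$ has margin zero on the enlarged set. Since $x_1$ lies between two negative data, every hyperplane of nonnegative margin passes through it. So the optimal margin is zero and $x_1$ is an SV.

**Remark 6.** The proposition would fail if the enlarged set had to be separable through the origin. Take $d=1$ and the two positive data $x_1=2$, $x_2=1$. Condition 3) holds with $w=-1$. However, all future negative data would have to lie in $(-\infty,0]$, so $x_2$ would always be closer than $x_1$ to the optimal hyperplane.

## V. Potential support vectors: the strictly separable case

### A. Necessary and sufficient conditions

Problem (2) is feasible only for strictly separable data, so it is natural to ask what happens when the margin must remain positive.

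**Proposition 7.** For a strictly separable $\mathcal D$, these conditions are equivalent:

- 1′) $x_1\in\mathrm{PSV}^{>}(\mathcal D)$;
- 2′) $x_1\in\mathrm{PSV}^{>}_k(\mathcal D)$ for some integer $k$;
- 3′) some $w\ne0$ satisfies $w^T\Delta_j\le0$ for $2\le j\le r$ and $w^T\Delta_j<0$ for $j>r$.

If the inputs are in general position, meaning that any $d+1$ or fewer of them are affinely independent, then these conditions are also equivalent to 1)–4).

*Proof.* The right-hand side of (3) is $0$ for $j\le r$ and $-2m$ for $j>r$. So 3′) says precisely that (3) holds for some unit vector $w$ and some $m>0$. The step 2) ⇒ 4) above derives (3) with $m$ equal to the margin of the enlarged set, which gives 2′) ⇒ 3′). The step 3) ⇒ 1) builds an enlarged set of margin $m$, which gives 3′) ⇒ 1′). The implications 1′) ⇒ 2′) and 3′) ⇒ 3) are trivial.

Assume now general position. Let $w$ satisfy 3), and put $J:=\{j\ge2: w^T\Delta_j=0\}$. The points $x_1$ and $x_j$, $j\in J$, lie in one hyperplane, so there are at most $d$ of them and they are affinely independent. The vectors $\Delta_j$, $j\in J$, are then linearly independent, and some $u$ satisfies $u^T\Delta_j=-1$ for all $j\in J$. For small $\varepsilon>0$, the vector $w+\varepsilon u$ satisfies 3′). ∎

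### B. A degenerate training set

Without an assumption such as general position, 3) does not imply 1′).

**Example 8.** In $\mathbb R^2$, let $x_1=(0,0)$ and $x_2=(1,0)$ be positive, and let $x_3=(2,0)$ be negative. This set is strictly separable, and 3) holds with $w=(0,1)$. Suppose that $(v,c)$ has margin $m>0$ on a set containing these data, and put $f(x)=v^Tx+c$. Since $x_1=2x_2-x_3$,
$$f(x_1)=2f(x_2)-f(x_3)\ge3m>m .$$
Hence $x_1$ is never an SV at positive margin. The same holds after adding the positive datum $(0,1)$, so the inputs need not all be collinear.

The non-strict inequalities in the definition of separability are thus essential to Proposition 3. For users of problem (2), condition 3) is still a safe test, because a datum that violates it can never become an SV. On degenerate data it may, however, retain points that 3′) would discard.

## VI. Conclusions

The characterization of PSVs in [1] follows from the inequalities (3), the two-point bound (4) and an elementary description of when $K$ is the whole space. A datum that can become an SV at all can be made one by adding its mirror image in a suitable hyperplane. Allowing $m\ge0$ in (3) gives the original statement, and requiring $m>0$ gives the exact criterion for strictly separable enlargements. The non-separable case of [1] is not addressed here.
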